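# How Many Points Can a Shallow Denoiser Memorize with a Given Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network (NN) denoiser memorizes a point when it maps a whole ball around that point to its center. Minimum-norm shallow ReLU denoisers can memorize exponentially many points on which they were never trained. We ask how far this can go when only the representation cost $R$ is limited, and the width, dimension, points and noise level are all free. First, we prove that a bounded or monotone denoiser memorizes at most $2^{R/2}$ points. The bound is sharp, and the vertex sets of rectangular boxes are the only sets that attain it in the low noise limit. For arbitrary shallow denoisers, we prove the bound with base $e^{1/e}\approx1.445$ in place of $\sqrt2\approx1.414$, and extend it to contractive fixed points and to inexact fitting under Gaussian noise. Next, we show that the capacity in dimension $d$ is $\Theta(d\log(1+R/d))$ bits, with absolute constants. The main tool is an entropy inequality, obtained by comparing the NN with the empirical MMSE denoiser at every noise level.

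## 1 Introduction

NN denoisers are the basic component of diffusion models, and their attracting fixed points influence which samples these models produce. Zeno et al. (2023) proposed a tractable model of such denoisers: a shallow ReLU network that maps a small ball around each clean sample to that sample, at minimal representation cost. They found closed-form solutions for data on a line, on obtuse rays, on an obtuse simplex, and on an equilateral triangle.

In each of these cases, the cost of $N$ samples tends to $2(N-1)$ as the balls shrink. This suggests a fixed price per point, but a denoiser can also memorize points for free. Zeno et al. (2025) showed that a min-cost denoiser for the origin and $k$ orthogonal samples has all $2^k$ partial sums of the samples as stable points. These "virtual" training points form a hyperbox, and their total cost is about $2k$.

We ask whether anything beats the hyperbox: **how many points can a denoiser of cost $R$ memorize?** The question is specific to denoising. Fitting $f(x)=x$ alone is free, and rescaling the data rescales inputs and outputs together, which leaves the cost unchanged. Hence no margin or diameter enters the problem. It is not even clear that the answer is finite, since a network of cost $R$ may have arbitrarily many units in arbitrarily many dimensions.

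**Our Contributions.** When the dimension is unrestricted,

- We prove that a bounded or monotone denoiser needs cost at least $2\log_2N$ to memorize $N$ points, and that hyperboxes are the only extremal sets.
- We prove that every shallow denoiser needs cost at least $e\ln N\approx1.88\log_2N$. Below this cost, its training loss under Gaussian noise of small variance $\sigma^2$ is at least of order $\sigma^2$.

When the dimension is $d$,

- We determine the capacity in bits up to an absolute constant factor, for all $d$ and all $R>2$.
- We show that grids, which have about $(R/2d)^d$ points, are optimal for $R\ge d$ up to a doubly logarithmic factor in the base.

## 2 Preliminaries and problem setting

**Denoiser model.** As in Zeno et al. (2023), a denoiser $f:\mathbb R^d\to\mathbb R^d$ is a ReLU network with one hidden layer of arbitrary finite width and a linear skip connection. Its representation cost $R(f)$ is the infimum, over its parametrizations, of half the sum of the squared inner and outer weights. Biases and the skip connection are not charged.

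We write
$$
f(y)=\sum_{k=1}^K\mu_k\,a_k\,[t_k(y)]_++Vy+c,\qquad t_k(y)=w_k^\top y+b_k, \tag{1}
$$
where $\mu_k>0$, $\|a_k\|=\|w_k\|=1$, and the boundaries $\{t_k=0\}$ are distinct. Then $R(f)=\sum_k\mu_k$. Indeed, any parametrization can be brought to this form without increasing its cost, by balancing the weights and merging units with a common boundary through $[-t]_+=[t]_+-t$. Moreover, $\mu_k$ is determined by $f$, as the norm of the jump of the Jacobian across the $k$th boundary. We say that unit $k$ *separates* $x$ and $x'$ if $t_k(x)t_k(x')<0$.

**Memorized points.**

**Definition 1.** Let $0\le\alpha<1$. A point $x$ is an *$\alpha$-attractor* of $f$ if $\|f(y)-x\|\le\alpha\|y-x\|$ for all $y$ in some ball centered at $x$. We say that $f$ *memorizes* $x$ if $x$ is a $0$-attractor.

Memorization is the constraint $f(B(x,\rho))=\{x\}$ of Zeno et al. (2023), for some $\rho>0$. No boundary in (1) passes through a memorized point, since the Jacobian does not jump near it.

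**Behavior at infinity.** Define
$$
V_\infty=V+\tfrac12\sum_k\mu_ka_kw_k^\top,\qquad \tau(f)=\operatorname{tr}V_\infty .
$$
For every $u$ we have $V_\infty u=\lim_{s\to\infty}\big(f(su)-f(-su)\big)/2s$. Hence $\tau(f)=0$ if $f$ is bounded. Likewise, $\tau(f)\ge0$ if $f$ is monotone, meaning that $(f(y)-f(y'))^\top(y-y')\ge0$ for all $y,y'$.

Both properties are natural for a denoiser. The empirical minimum mean square error (eMMSE) denoiser, which is the posterior mean of a training sample given its Gaussian corruption, has both. All the closed-form solutions of Zeno et al. (2023, 2025) are bounded.

**Notation.** Entropy $H$ and mutual information $I$ are in nats. We set $\eta(r)=r\ln(1/r)$ and $\eta(0)=0$, so that $0\le\eta\le1/e$ on $[0,1]$.

## 3 Basic properties of memorizing denoisers

**Product sets are cheap.** Applying the univariate solution of Zeno et al. (2023) to each coordinate gives the following benchmark.

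**Proposition 1.** *Let $\mathcal X=S_1\times\dots\times S_d$, where $S_i\subset\mathbb R$ has $n_i\ge1$ points. For every $R>2\sum_i(n_i-1)$, some bounded and monotone denoiser of cost at most $R$ memorizes $\mathcal X$.*

A *hyperbox* is a set $\{x_0+\sum_{i\in J}z_i:J\subseteq[k]\}$, where $z_1,\dots,z_k$ are nonzero and pairwise orthogonal. The cost is invariant under rigid changes of coordinates, so a hyperbox with $N=2^k$ points can be memorized at any cost above $2\log_2N$.

**Every pair must be separated.**

**Lemma 1.** *Let $x\ne x'$ be $\alpha$-attractors of $f$, and let $u=(x'-x)/\|x'-x\|$. Then*
$$
\sum_{k\text{ separates }x,x'}\mu_k\,|w_k^\top u|\ \ge\ 2(1-\alpha).
$$

Both statements are proved in Appendix A.

**Stable eigenvalues are not enough.** The contraction in Definition 1 cannot be replaced by a condition on the eigenvalues of the Jacobian. Let a univariate network $\phi$ memorize $s_1,\dots,s_N$, and put $f(y_1,y_2)=(Ly_2,\ \phi(y_1)/L)$. Each $(s_n,s_n/L)$ is a fixed point with a nilpotent Jacobian. Yet $R(f)=R(\phi)/L$, which is arbitrarily small.

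## 4 Each memorized bit costs two units of norm

The results of this section hold for every width and dimension. Their proofs are in Appendix B.

### 4.1 The capacity bound

**Theorem 1.** *Let $f$ be a denoiser of cost $R$, and let $N\ge1$.*

*(i) If $f$ has $N$ distinct $\alpha$-attractors, then*
$$
N\le\exp\Big(\frac{R}{e(1-\alpha)}\Big).
$$

*(ii) If $f$ memorizes $N$ points, then*
$$
\ln N\le\frac{\ln2}{2}\,R-(1-\ln2)\,\tau(f).
$$
*In particular, if $f$ is bounded or monotone, then $N\le2^{R/2}$.*

The theorem does not require $f$ to be a min-cost solution, and it counts virtual points along with training points. Proposition 1 shows that the base $\sqrt2$ is sharp. The next result shows that there are no other extremal examples.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ have $N\ge2$ points. The infimum of $R(f)$, over denoisers with $\tau(f)\ge0$ that memorize $\mathcal X$, equals $2\log_2N$ if and only if $\mathcal X$ is a hyperbox.*

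Theorem 1 follows from an inequality that charges the entropy of the attractors to individual units.

**Proposition 2.** *Let $\pi$ be a probability distribution on finitely many $\alpha$-attractors of $f$, and let $\lambda_k=(1+a_k^\top w_k)/2\in[0,1]$. Then*
$$
(1-\alpha)H(\pi)\le\sum_k\mu_k\Big[\lambda_k\,\eta\big(\pi(t_k<0)\big)+(1-\lambda_k)\,\eta\big(\pi(t_k>0)\big)\Big]. \tag{2}
$$

The idea is to corrupt a sample from $\pi$ with Gaussian noise, and to extrapolate $f$ linearly from each attractor to the output of the eMMSE denoiser. This bounds the posterior variance by a sum over units. The term of each unit is controlled by how much the posterior mean moves when we learn the sample's side of the boundary. Integrating over all noise levels turns both sides into entropies.

### 4.2 Inexact fitting under Gaussian noise

A similar threshold applies to the training loss marginalized over Gaussian noise, with no interpolation assumption.

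**Theorem 3.** *Let $X$ be uniform on $N$ points of $\mathbb R^d$, and let $Y=X+\sigma Z$, where $\sigma>0$ and $Z$ is an independent standard Gaussian vector. Every denoiser $f$, with loss $\mathcal L(f)=\mathbb E\|f(Y)-X\|^2$, satisfies*
$$
I(X;Y)\le\frac{R(f)}e+\Big(\ln N+\frac14\Big)\frac{\sqrt{\mathcal L(f)}}{\sigma}.
$$

Since $I(X;Y)\to\ln N$ as $\sigma\to0$, every dataset and every $R<e\ln N$ satisfy
$$
\liminf_{\sigma\to0^+}\ \inf_{R(f)\le R}\frac{\mathcal L(f)}{\sigma^2}\ \ge\ \Big(\frac{\ln N-R/e}{\ln N+1/4}\Big)^2 .
$$
In contrast, the loss of the eMMSE denoiser is exponentially small in $1/\sigma^2$. The order $\sigma^2$ cannot be improved: for co-linear data, the projection onto the line has cost $0$ and loss $\sigma^2$.

## 5 Capacity in a given dimension

A hyperbox in $\mathbb R^d$ has at most $2^d$ points. We show that once the cost exceeds the order of $d$, exponential growth gives way to polynomial growth for every configuration. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, with $\omega_0=1$.

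**Theorem 4.** *Let $f:\mathbb R^d\to\mathbb R^d$ have $N$ distinct $\alpha$-attractors, and put $R_\alpha=R(f)/(1-\alpha)$.*

*(i) If $R_\alpha\ge d$, then*
$$
N^{1/d}\le e^2\,\frac{R_\alpha}{d}\Big(2+\ln\ln\frac{eR_\alpha}{d}\Big).
$$

*(ii) For every value of $R_\alpha$, we have $N^{1/d}\le1+R_\alpha/\beta_d$, where $\beta_d=d\,\omega_d/\omega_{d-1}$.*

Part (i) is uniform in the dimension. Part (ii) removes the iterated logarithm when $d$ is fixed. It is sharp on the line, where $\beta_1=2$. In the plane it says that memorizing $N$ points costs at least $\pi(\sqrt N-1)$, while square grids approach $4(\sqrt N-1)$.

**Corollary 1.** *Let $N^*(R,d)$ be the largest number of points memorized by a denoiser on $\mathbb R^d$ of cost at most $R$. There are absolute constants $c_1,c_2>0$ such that, for all $d\ge1$ and $R>2$,*
$$
c_1\,d\ln(1+R/d)\ \le\ \ln N^*(R,d)\ \le\ c_2\,d\ln(1+R/d).
$$
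*Moreover, $\ln N^*(R,d)=(1+o(1))\,d\ln(R/d)$ as $R/d\to\infty$, uniformly in $d$. For fixed $d$, we have $N^*(R,d)=\Theta(R^d)$.*

The proofs are in Appendix C.

## 6 Related works

The closest works are Zeno et al. (2023, 2025), which provide the model and the hyperbox example. They study particular datasets, whereas our bounds hold for all of them. The function space description of the representation cost is due to Savarese et al. (2019) and Ongie et al. (2020), and $V_\infty$ corresponds to the gradient at infinity used in the latter. The univariate case of our question follows directly from this description.

Earlier storage results for autoencoders count units. Radhakrishnan et al. (2018) make training samples into attractors by a coordinatewise construction like that of Proposition 1. Shafiei Kafraj et al. (2026) obtain $2^K$ stable states from $K$ hidden threshold units. Counting linear regions bounds the number of attractors in terms of the width, but gives nothing when only the norm is limited. The norm needed to fit scalar labels was studied by Bubeck et al. (2020) and Ardeshir et al. (2023). Hunt et al. (2026) locate memorization by comparing a mutual information with $\ln N$, for Bayesian denoisers with restricted observations. We know of no earlier bound on the number of attractors in terms of the representation cost alone.

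Our tools have known origins. Lemma 2 below is a case of the mismatched estimation identity of Verdú (2010), which extends that of Guo et al. (2005). Integrating a quadratic inequality along the heat flow to obtain an entropy inequality is an established method (Carlen et al., 2004; Chen and Eldan, 2022; Caputo et al., 2025). The new step is the quadratic inequality for denoisers, Lemmas 3 and 4. The sampling argument for Theorem 4(i) is in the spirit of the packing lemmas of Chazelle and Welzl (1989) and Haussler (1995). Combined with Lemma 1, those lemmas already give $N^{1/d}=O(1+R_\alpha)$. The entropy inequality supplies the additional factor of about $1/d$.

## 7 Discussions

**Conclusions.** The weight norm alone limits how many points a shallow denoiser can memorize. For bounded or monotone denoisers, the best rate is exactly two units of cost per bit, and it is approached only on hyperboxes. Thus the virtual points that arise from orthogonal training data are, in the low noise limit, as numerous as the norm permits in this class.

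**Limitations.** For networks with $\tau(f)<0$ we do not prove the bound $2^{R/2}$, so the best base over all networks is only located in $[\sqrt2,\,e^{1/e}]$. We also do not know whether grids are exactly optimal in dimension $d$, that is, whether $N\le(1+R/2d)^d$. Our bounds describe the most favorable datasets, and a particular dataset may cost much more. Finally, the proofs rely on the network having a single hidden layer.

## A Proofs of Results in Section 3

### A.1 Proof of Proposition 1

Let $2\rho>0$ be smaller than every gap in every $S_i$. Summing over consecutive points $s<s'$ of $S_i$, define
$$
f_i(y)=\min S_i+\sum_{s<s'}\frac{s'-s}{s'-s-2\rho}\Big([y_i-s-\rho]_+-[y_i-s'+\rho]_+\Big).
$$
This is a bounded nondecreasing function of $y_i$, and it equals $s$ on $[s-\rho,s+\rho]$ for each $s\in S_i$. Hence $f=(f_1,\dots,f_d)$ is bounded and monotone, and memorizes $\mathcal X$. Each gap costs $2(s'-s)/(s'-s-2\rho)$, which tends to $2$ as $\rho\to0$. ∎

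### A.2 Proof of Lemma 1

The function $s\mapsto u^\top f(x+su)$ is piecewise linear on $[0,\|x'-x\|]$. Its average slope is $1$, because $x$ and $x'$ are fixed points. Its first and last slopes are at most $\alpha$. The total variation of its slope in the open interval is therefore at least $2(1-\alpha)$. Unit $k$ changes the slope there only if it separates $x$ and $x'$, and then by at most $\mu_k|w_k^\top u|$. ∎

## B Proofs of Results in Section 4

Let $\mathcal X\subset\mathbb R^d$ be finite. For a strictly positive distribution $p$ on $\mathcal X$, let $m$ be its mean, and let $m_A$ be its conditional mean on a nonempty set $A\subseteq\mathcal X$. Define
$$
Q_A(p)=p(A)\,\|m_A-m\|^2,\qquad \operatorname{Var}(p)=\sum_xp(x)\|x-m\|^2=\sum_xQ_{\{x\}}(p).
$$
Any term with a factor $p(\emptyset)$ is taken to be zero.

Fix a strictly positive prior $\pi$ on $\mathcal X$. Let $X\sim\pi$ and $Y_v=X+\sqrt v\,Z$, where $Z$ is an independent standard Gaussian vector. Let $P_v$ be the density of $Y_v$. The posterior given $Y_v=y$ is
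$$
p_{v,y}(x)\ \propto\ \pi(x)\exp\Big(\frac{y^\top x-\|x\|^2/2}{v}\Big). \tag{3}
$$
For a function $F$ of the posterior and $s\ge0$, write
$$
\langle F\rangle_s=\int_s^\infty\mathbb E\,F(p_{v,Y_v})\,\frac{dv}{2v^2}.
$$

### B.1 Three lemmas

**Lemma 2.** *For $A\subseteq\mathcal X$ and $s>0$,*
$$
\langle Q_A\rangle_0=\eta(\pi(A)),\qquad \langle\operatorname{Var}\rangle_0=H(\pi),\qquad \langle\operatorname{Var}\rangle_s=I(X;Y_s).
$$

*Proof.* Assume $A\neq\emptyset$ and let $h(v,y)=p_{v,y}(A)$. By (3), $\nabla_yh=h\,(m_A-m)/v$. Both $P_v$ and $P_vh$ are linear combinations of heat kernels, so both are annihilated by $\partial_v-\frac12\Delta_y$. The chain rule and $\eta''(h)=-1/h$ give
$$
\Big(\partial_v-\tfrac12\Delta_y\Big)\big(P_v\,\eta(h)\big)=-\tfrac12P_v\,\eta''(h)\|\nabla_yh\|^2=\frac{P_v\,Q_A(p_{v,y})}{2v^2}.
$$
The function $P_v\eta(h)$ and its derivatives have Gaussian decay in $y$, locally uniformly in $v>0$. Integrating over $y$ yields
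$$
\frac{d}{dv}\,\mathbb E\,\eta(h(v,Y_v))=\frac{\mathbb E\,Q_A(p_{v,Y_v})}{2v^2}.
$$
Almost surely, $h(v,Y_v)$ tends to $\pi(A)$ as $v\to\infty$, and to $\mathbf 1_A(X)$ as $v\to0$. By bounded convergence,
$$
\langle Q_A\rangle_s=\eta(\pi(A))-\mathbb E\,\eta(h(s,Y_s)),
$$
and the last term vanishes as $s\to0$. This proves the first claim. Summing over singletons proves the other two. ∎

Next, consider unit vectors $a,w$ and an affine function $t(y)=w^\top y+b$. Let $A^-,A^+\subseteq\mathcal X$ be disjoint sets with $t\le0$ on $A^-$ and $t\ge0$ on $A^+$. Define
$$
G(p)=[t(m)]_+\,p(A^-)\,a^\top(m-m_{A^-})+[-t(m)]_+\,p(A^+)\,a^\top(m-m_{A^+}). \tag{4}
$$

**Lemma 3.** *Let $\lambda=(1+a^\top w)/2$. Then $|G|\le Q_{A^-}+Q_{A^+}$, and*
$$
G\le\lambda\,Q_{A^-}\ \text{ if }t(m)\ge0,\qquad G\le(1-\lambda)\,Q_{A^+}\ \text{ if }t(m)\le0 .
$$

*Proof.* Replacing $(t,A^-,A^+)$ by $(-t,A^+,A^-)$ preserves $G$ and exchanges $\lambda$ with $1-\lambda$. We may therefore assume $t(m)\ge0$. If $A^-=\emptyset$, then $G=0$. Otherwise put $z=m-m_{A^-}$. Then $G=p(A^-)\,t(m)\,a^\top z$, and
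$$
0\le t(m)=t(m_{A^-})+w^\top z\le w^\top z. \tag{5}
$$
This gives $|G|\le Q_{A^-}$. If $a^\top z\le0$, then $G\le0$. If $a^\top z>0$, then
$$
G\le p(A^-)(w^\top z)(a^\top z)\le p(A^-)\Big(\frac{(a+w)^\top z}{2}\Big)^2\le\lambda\,Q_{A^-},
$$
because $\|a+w\|^2/4=\lambda$. ∎

For unit $k$ of (1), let $G_k$ be (4) with $a=a_k$, $t=t_k$ and $A_k^\pm=\{x\in\mathcal X:\pm t_k(x)>0\}$. Since $Q_A\ge0$, Lemmas 2 and 3 give, for every $s\ge0$,
$$
\langle G_k\rangle_s\le\lambda_k\,\eta(\pi(A_k^-))+(1-\lambda_k)\,\eta(\pi(A_k^+))\le\frac1e. \tag{6}
$$
Let $f'(x;u)$ denote the one-sided derivative of $f$ at $x$ along the vector $u$.

**Lemma 4.** *For every denoiser $f$ and every $p$,*
$$
T_f(p):=\sum_xp(x)\,(x-m)^\top\big(f(x)+f'(x;m-x)\big)=\sum_k\mu_kG_k(p).
$$

*Proof.* We claim that
$$
f(x)+f'(x;m-x)=f(m)-\sum_k\mu_ka_k\,|t_k(m)|\,\mathbf 1\{t_k(x)t_k(m)<0\}. \tag{7}
$$
The affine part of $f$ contributes equally to both sides. For a single ReLU $[t]_+$, both sides equal $t(m)$ if $t(x)>0$, equal $0$ if $t(x)<0$, and equal $[t(m)]_+$ if $t(x)=0$. This proves (7).

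Now multiply (7) by $p(x)(x-m)^\top$ and sum over $x$. The term $f(m)$ drops out, since $\sum_xp(x)(x-m)=0$. The term of unit $k$ becomes $\mu_kG_k(p)$. ∎

### B.2 Proof of Proposition 2

Let $\mathcal X$ be the support of $\pi$. Every $x\in\mathcal X$ satisfies $f(x)=x$ and $\|f'(x;u)\|\le\alpha\|u\|$. Since $\sum_xp(x)(x-m)^\top x=\operatorname{Var}(p)$, Lemma 4 gives
$$
(1-\alpha)\operatorname{Var}(p)\le\sum_k\mu_kG_k(p), \tag{8}
$$
with equality when $\alpha=0$. Apply $\langle\cdot\rangle_0$, and use Lemma 2 on the left and (6) on the right. ∎

### B.3 Proof of Theorem 1

Let $\pi$ be uniform on the $N$ points. Part (i) follows from (2) and $\eta\le1/e$.

For part (ii), no boundary meets $\mathcal X$, so $A_k^-$ and $A_k^+$ partition $\mathcal X$. Put $r_k=\pi(A_k^-)$ and $\kappa=1-\ln2$. The function $\eta$ is strictly concave, so it lies below its tangent at $1/2$:
$$
\eta(r)\le\tfrac{\ln2}2-\kappa\big(r-\tfrac12\big),
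$$
with equality only at $r=1/2$. Since $2\lambda_k-1=a_k^\top w_k$, we obtain
$$
\lambda_k\eta(r_k)+(1-\lambda_k)\eta(1-r_k)\le\tfrac{\ln2}2-\kappa\,a_k^\top w_k\big(r_k-\tfrac12\big), \tag{9}
$$
again with equality only at $r_k=1/2$. By (6) and (9), the *deficit* of unit $k$,
$$
D_k=\tfrac{\ln2}2-\kappa\,a_k^\top w_k\big(r_k-\tfrac12\big)-\langle G_k\rangle_0,
$$
is nonnegative.

The Jacobian $V+\sum_k\mu_ka_kw_k^\top\mathbf 1\{t_k(x)>0\}$ vanishes at every $x\in\mathcal X$. Averaging its trace over $\pi$ gives
$$
0=\operatorname{tr}V+\sum_k\mu_k\,a_k^\top w_k(1-r_k)=\tau(f)-\sum_k\mu_k\,a_k^\top w_k\big(r_k-\tfrac12\big).
$$
Also, equality in (8) gives $\sum_k\mu_k\langle G_k\rangle_0=\ln N$. Therefore
$$
0\le\sum_k\mu_kD_k=\tfrac{\ln2}2R(f)-\kappa\,\tau(f)-\ln N, \tag{10}
$$
which proves part (ii). ∎

### B.4 Proof of Theorem 2

If $\mathcal X$ is a hyperbox, the claim follows from Proposition 1 and Theorem 1. Conversely, suppose a sequence of denoisers with $\tau\ge0$ memorizes $\mathcal X$ at costs tending to $2\log_2N$. Let $\pi$ be uniform on $\mathcal X$.

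Call $(A,z)$ a *splitting* if $z\ne0$, the set $\mathcal X$ is the disjoint union of $A$ and $A+z$, and $z^\top x$ is constant on $A$. We first show that any two distinct points $x',x''\in\mathcal X$ lie on opposite sides of some splitting.

*Step 1: a unit with zero deficit.* By (10), $\sum_k\mu_kD_k\to0$ along the sequence. By Lemma 1, the units separating $x'$ and $x''$ have total weight at least $2$. We can thus choose one such unit from each network so that the deficits tend to zero. The biases of these units satisfy $|b|\le\max_{x\in\mathcal X}\|x\|$.

Pass to a subsequence on which the partition $(A^-,A^+)$ is fixed and $(a,w,b)$ converges. The limit satisfies $t\le0$ on $A^-$ and $t\ge0$ on $A^+$, so Lemma 3 applies to it. Its deficit is zero by dominated convergence, since (4) is continuous in $(a,w,b)$ and $|G|\le Q_{A^-}+Q_{A^+}$.

Equality must then hold in (9), so $|A^-|=|A^+|$. The nonnegative function $\lambda Q_{A^-}+(1-\lambda)Q_{A^+}-G$ must also have integral zero. By continuity,
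$$
G=\lambda Q_{A^-}+(1-\lambda)Q_{A^+}\quad\text{at every posterior }p_{v,y}. \tag{11}
$$

*Step 2: the equality conditions.* Before the limit, a hyperplane strictly separates the nonempty sets $A^-$ and $A^+$. Their convex hulls are therefore disjoint, and $Q_{A^-},Q_{A^+}>0$ at every posterior. Lemma 3 bounds $G$ by one of the two terms in (11), which forces $\lambda\in\{0,1\}$. By the symmetry used in that lemma, we may assume $\lambda=1$, that is, $a=w$.

Now $G=Q_{A^-}>0$, so Lemma 3 gives $t(m)>0$. With $z=m-m_{A^-}$, equation (11) reads $t(m)\,w^\top z=\|z\|^2$. By (5), this requires that $t(m_{A^-})=0$ and that $z$ is parallel to $w$. The first condition means that $t$ vanishes on $A^-$. Since $z=p(A^+)(m_{A^+}-m_{A^-})$, the second means that $m_{A^+}-m_{A^-}$ is parallel to $w$ at every posterior.

*Step 3: the partition is a splitting.* Move the origin to a point of $\{t=0\}$, so that $A^-\subset w^\perp$. This does not change the family of posteriors. Put
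$$
Z_\pm(y)=\sum_{x\in A^\pm}e^{y^\top x-\|x\|^2/2}.
$$
By (3) with $v=1$, the gradient of $\ln(Z_+/Z_-)$ is $m_{A^+}-m_{A^-}$. Hence $Z_+/Z_-$ depends only on $w^\top y$, while $Z_-$ is constant in the direction $w$. For $s\in\mathbb R$ and $y'\perp w$, it follows that
$$
Z_+(sw+y')=Z_+(sw)\,Z_-(y')/Z_-(0).
$$
Both sides are combinations of exponentials with positive coefficients, and distinct exponentials are linearly independent. Comparing exponents gives
$$
A^+=\{x+\gamma w:\ x\in A^-,\ \gamma\in\Gamma\},\qquad \Gamma=\{w^\top x:x\in A^+\}.
$$
As $|A^+|=|A^-|$, the set $\Gamma$ has a single element $\gamma$. It is nonzero because $A^+$ and $A^-$ are disjoint. Thus $(A^-,\gamma w)$ is a splitting that separates $x'$ and $x''$.

*Step 4: the splittings form a box.* Let $(A,z)$ and $(\tilde A,\tilde z)$ be splittings with $\tilde z^\top z\ne0$, and let $U=\{\tilde z^\top x:x\in A\}$. The values of $\tilde z^\top x$ on $\mathcal X$ form the set $U\cup(U+\tilde z^\top z)$, which has at least $|U|+1$ elements. There are exactly two such values, so $|U|=1$ and the two partitions coincide. Hence splittings with different partitions have orthogonal vectors.

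Choose one splitting $(A_i,z_i)$, $i\in[k]$, for each partition that occurs, oriented so that a fixed point $x_0\in\mathcal X$ lies in every $A_i$. Adding $z_i$ to a point of $A_i$ gives a point of $\mathcal X$, and by orthogonality it preserves the side in every other splitting. Thus $\mathcal X$ contains the $2^k$ points $x_0+\sum_{i\in J}z_i$. It contains no others, because $k$ partitions separate all its pairs. ∎

### B.5 Proof of Theorem 3

Let $\pi$ be uniform and $s=\sigma^2$. For each $z\in\mathbb R^d$, the network $f_z(y)=f(y+\sigma z)$ has cost $R(f)$. By Lemma 4 and (6), $\langle T_{f_z}\rangle_s\le R(f)/e$.

For almost every $z$, the network $f_z$ is differentiable at all points of $\mathcal X$. Writing $\partial f$ for the Jacobian, define
$$
\delta_x=\mathbb Ef(x+\sigma Z)-x,\qquad J_x=\mathbb E\,\partial f(x+\sigma Z).
$$
Average the last inequality over a standard Gaussian $z$. Fubini's theorem applies, since $\langle\cdot\rangle_s$ has finite total mass and $|T_{f_z}|\le C(1+\|z\|)$ for some constant $C$. We obtain
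$$
\Big\langle\operatorname{Var}(p)+\sum_xp(x)(x-m)^\top\delta_x-\sum_xp(x)(x-m)^\top J_x(x-m)\Big\rangle_s\le\frac{R(f)}e .
$$

The expected posterior is the prior, so $\langle p(x)\rangle_s=1/(2\sigma^2N)$. Lemma 2 gives $\langle p(x)\|x-m\|^2\rangle_s\le(\ln N)/N$ and $\langle\operatorname{Var}\rangle_s=I(X;Y)$. Two applications of Cauchy–Schwarz yield
$$
\begin{aligned}
I(X;Y)-\frac{R(f)}e&\le\frac1{\sigma N}\sum_x\Big(\|\delta_x\|\sqrt{\tfrac12\ln N}+\sigma\|J_x\|_F\ln N\Big)\\
&\le\frac{\sqrt{\ln^2N+\frac12\ln N}}{\sigma}\,\Big(\frac1N\sum_x\big(\|\delta_x\|^2+\sigma^2\|J_x\|_F^2\big)\Big)^{1/2}.
\end{aligned}
$$

Gaussian integration by parts gives $\mathbb E[f(x+\sigma Z)Z^\top]=\sigma J_x$. Bessel's inequality for the orthonormal functions $1,Z_1,\dots,Z_d$ then gives
$$
\|\delta_x\|^2+\sigma^2\|J_x\|_F^2\le\mathbb E\|f(x+\sigma Z)-x\|^2 .
$$
The average of the right side over $x$ is $\mathcal L(f)$. Finally, $\ln^2N+\frac12\ln N\le(\ln N+\frac14)^2$. ∎

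## C Proofs of Results in Section 5

### C.1 Proof of Theorem 4(i)

Let $\mathcal X$ be the set of $N$ attractors. Let $S$ be a random open halfspace, equal to $\{t_k<0\}$ with probability $\mu_k\lambda_k/R(f)$ and to $\{t_k>0\}$ with probability $\mu_k(1-\lambda_k)/R(f)$. By Proposition 2, every distribution $\pi$ on $\mathcal X$ satisfies
$$
H(\pi)\le R_\alpha\,\mathbb E\,\eta(\pi(S))\le R_\alpha\,\mathbb E\big[\eta(\pi(S))+\eta(1-\pi(S))\big]. \tag{12}
$$

Let $X$ be uniform on $\mathcal X$, and let $S_1,S_2,\dots$ be independent copies of $S$, independent of $X$. Put $W_j=(S_i,\mathbf 1_{S_i}(X))_{i\le j}$ and $H_j=H(X\mid W_j)$. Applying (12) to the conditional law of $X$ given $W_j$ gives
$$
H_j-H_{j+1}=H\big(\mathbf 1_{S_{j+1}}(X)\,\big|\,W_j,S_{j+1}\big)\ge H_j/R_\alpha .
$$
Hence $H_j\le e^{-j/R_\alpha}\ln N$.

On the other hand, $\ln N-H_j$ is the conditional entropy of the pattern $(\mathbf 1_{S_i}(X))_{i\le j}$ given the halfspaces. Shrinking the halfspaces slightly preserves all patterns and moves the boundaries off $\mathcal X$. The number of patterns is thus at most the number of regions formed by $j$ hyperplanes, which is at most $\sum_{i\le d}\binom ji\le(ej/d)^d$ for $j\ge d$. Therefore
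$$
\big(1-e^{-j/R_\alpha}\big)\ln N\le d\ln(ej/d).
$$

Let $L=\ln(eR_\alpha/d)\ge1$, and take $j=\lceil R_\alpha(1+\ln L)\rceil$. Then $d\le j\le R_\alpha(2+\ln L)$ and $e^{-j/R_\alpha}\le1/(eL)$. Put $\ell=\ln(2+\ln L)$, and note that $\ell\le\ln(1+L)\le L\ln2$. We obtain
$$
\frac{\ln N}d\le\frac{L+\ell}{1-1/(eL)}=L+\ell+\frac{L+\ell}{eL-1}\le L+\ell+1,
$$
because $L+\ell\le(1+\ln2)L\le(e-1)L\le eL-1$. Exponentiating proves the claim. ∎

### C.2 Proof of Theorem 4(ii)

For $d=1$, sum Lemma 1 over consecutive attractors. Now let $d\ge2$, and let $B$ be the unit ball. We use the following case of the theorem of Aurenhammer et al. (1998). For any set $\mathcal X$ of $N$ points, there are real numbers $(h_x)_{x\in\mathcal X}$ such that, with $\varphi(y)=\max_x(y^\top x-h_x)$, each convex cell
$$
K_x=\{y\in B:\ \varphi(y)=y^\top x-h_x\}
$$
has volume $\omega_d/N$.

Apply this to the attractors. The wall $K_x\cap K_{x'}$ is orthogonal to $u_{xx'}=(x'-x)/\|x'-x\|$. Let $F_{xx'}$ be its $(d-1)$-dimensional area. By the isoperimetric inequality, each cell has surface area at least $d\,\omega_dN^{-(d-1)/d}$. Summing over the cells gives
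$$
d\,\omega_d+2\sum_{\{x,x'\}}F_{xx'}\ge d\,\omega_dN^{1/d}. \tag{13}
$$

Fix a unit $k$. On a line parallel to $w_k$, the function $\varphi$ is convex, and its slope inside $K_x$ is $w_k^\top x$. Almost every such line meets walls only transversally, at points that belong to exactly two cells. At a wall whose pair is separated by unit $k$, the slope jumps over the value $-b_k$. By convexity, this happens at most once on each line.

The projections of these walls onto $w_k^\perp$ are therefore disjoint up to null sets. They lie in the unit ball of $w_k^\perp$, so
$$
\sum_{\{x,x'\}\text{ separated by }k}F_{xx'}\,|w_k^\top u_{xx'}|\le\omega_{d-1}.
$$
Multiply by $\mu_k$, sum over $k$, and apply Lemma 1 to each pair. This gives $2(1-\alpha)\sum F_{xx'}\le R(f)\,\omega_{d-1}$. Together with (13), it proves the claim. ∎

### C.3 Proof of Corollary 1

Suppose $2<R\le4d$, and let $k=\min(d,\lceil R/2\rceil-1)$. Then $2k<R$ and $k\ge R/4$. A hyperbox with $2^k$ points and Theorem 1(i) give
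$$
\tfrac{\ln2}4R\le\ln N^*(R,d)\le R/e .
$$
In this range, $d\ln(1+R/d)$ lies between $\frac{\ln5}4R$ and $R$.

Suppose $R>4d$. Proposition 1 with every $n_i=\lceil R/2d\rceil$, and Theorem 4(i), give
$$
\ln\frac R{2d}\le\frac{\ln N^*(R,d)}d\le\ln\frac Rd+2+\ln\Big(2+\ln\ln\frac{eR}d\Big).
$$
Both ends are within absolute constant factors of $\ln(1+R/d)$, and both are $(1+o(1))\ln(R/d)$ as $R/d\to\infty$. The statement for fixed $d$ follows from the same lower bound and Theorem 4(ii). ∎
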